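\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{tikz}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Coverage Threshold for Deterministic Front Descent\\ in Nonconvex Bi-objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many first-order evaluations are needed to span a given fraction of a front with mutually nondominated, approximately stationary points. The setting is that of deterministic algorithms for smooth nonconvex problems with two objectives, in the worst case over the dimension. Coverage is measured on a fixed range of trade-offs by a first-order criterion. We prove that the cost has a sharp threshold at one half. Let $T$ be the order of the cost of a single stationary point, and let $N\le T$ be the resolution of the front. Any fixed fraction below one half can be spanned with $O(T)$ evaluations, independently of $N$. Any fixed fraction above one half requires $T\min\{N,T^{1/7}\}^{1-o(1)}$ evaluations. When $T\ge N^7$, this matches the cost $O(NT)$ of spanning the entire range, up to a factor $N^{o(1)}$.
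\end{abstract}

\noindent\textbf{MSC:} 90C29 $\cdot$ 90C26 $\cdot$ 90C60

\section{Introduction}
\label{sec:intro}

The object of this work is the unconstrained bi-objective problem
\begin{equation}
\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),f_2(x))^T,
\end{equation}
where $f_1$ and $f_2$ have Lipschitz continuous gradients and need not be convex. Global Pareto optimality is then out of reach. A realistic goal is a list of \textit{mutually nondominated, approximately Pareto-stationary points} that leaves few holes in the objective space.

\textit{Front descent methods} \cite{cocchi,lm,lmp} pursue this goal by extending multi-objective steepest descent \cite{fs} to lists of points. Lapucci and Mansueto \cite{lm} showed that the original method of \cite{cocchi} can leave large parts of the front empty. Their Improved Front Steepest Descent (\texttt{IFSD}) fills these holes in experiments, but its analysis only concerns stationarity. This raises the question that we address: how much of a front can an algorithm be guaranteed to span, and at what cost?

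The complexity results known to us do not answer it. One $\eps$-stationary point costs $\Theta(\eps^{-2})$ evaluations \cite{carmon,fvv,sampaio}. With $m$ objectives, $O(\eps^{-2m})$ front descent iterations make all the points of the list $\eps$-stationary \cite{lmp}, and related bounds hold for derivative-free and high-order methods \cite{cristofari,custodio21,liuzzi}. These bounds do not restrict the holes of the list. Guarantees on the whole front are available for strongly convex problems \cite{bergou,surf}, where stationary points cannot dominate one another. Without convexity, a step meant to fill a hole may reach a better local front, and its descendants may then dominate the points computed so far.

We show that the cost of this phenomenon changes abruptly when the required coverage crosses one half. Let $L$ be the Lipschitz constant of the gradients, $\Delta$ the initial optimality gap and $\eta$ the resolution in the objective space. Put $T=L\Delta/\eps^2$ and $N=\Delta/\eta$, and assume $1\le N\le T$. Let $\mathcal{C}_\rho$ be the number of first-order evaluations that a deterministic algorithm needs, in the worst case over problems and dimensions, to cover a fraction $\rho$ of the trade-offs in the sense of Definition \ref{def:front}. For fixed $\rho$, we prove that
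\begin{equation}
\label{eq:summary}
\mathcal{C}_\rho=\Theta(T)\quad\text{if }0<\rho<\tfrac12,\qquad\qquad
\mathcal{C}_\rho=N^{1-o(1)}\,T\quad\text{if }\tfrac12<\rho\le1\text{ and }T\ge N^7,
\end{equation}
where $o(1)$ refers to $N\to\infty$. In that regime, $49\%$ of the range costs as much as one point, while $51\%$ costs almost as much as computing $N$ points from scratch. For $N\le T<N^7$, the overhead above one half is still at least $T^{1/7-o(1)}$. The lower bound applies to \texttt{IFSD} and to every deterministic first-order variant of it.

We proceed as follows. In Section \ref{sec:problem} we formalize the task, and in Section \ref{sec:baseline} we bound the cost of full coverage. Section \ref{sec:sweeps} presents the algorithm for fractions below one half, which is analyzed in Section \ref{sec:sweeps_analysis}. The lower bound, our main result, is proved in Section \ref{sec:lower}. Section \ref{sec:conclusions} lists the cases that remain open.

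\section{The front spanning problem}
\label{sec:problem}

Let $\mathcal{F}(L,\Delta)$ be the class of problems \eqref{eq:prob}, in any dimension, such that $\nabla f_1$ and $\nabla f_2$ are $L$-Lipschitz, $F\ge0$ and $F(0)\le\Delta\boldsymbol{1}$. As usual, $x$ \textit{dominates} $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. We write $f_\lambda=\lambda f_1+(1-\lambda)f_2$. The steepest common descent direction at $x$ has norm $\min_{\lambda\in[0,1]}\|\nabla f_\lambda(x)\|$ \cite{fs}, and $x$ is \textit{$\eps$-stationary} if this norm is at most $\eps$.

We describe the image of a point by its \textit{position} along the front and its \textit{height},
$$z(x)=\tfrac12\big(f_1(x)-f_2(x)\big),\qquad y(x)=\tfrac12\big(f_1(x)+f_2(x)\big).$$
Two mutually nondominated points satisfy
\begin{equation}
\label{eq:lip}
|y(x)-y(x')|\le|z(x)-z(x')|.
\end{equation}
The positions of the vectors in $[0,\Delta]^2$ form the interval $[-\Delta/2,\Delta/2]$. This is the range of trade-offs that we wish to span.

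\begin{definition}
\label{def:front}
Let $\eps,\eta>0$. A point $x$ \textit{covers} $r\in\R$ if there is $\lambda\in[0,1]$ such that
\begin{equation}
\label{eq:cover}
\|\nabla f_\lambda(x)\|\le\eps,\qquad\lambda\,(r-z(x))\le\eta,\qquad(1-\lambda)\,(z(x)-r)\le\eta.
\end{equation}
A \textit{$\rho$-front} is a finite set of mutually nondominated $\eps$-stationary points that together cover a subset of $[-\Delta/2,\Delta/2]$ of measure at least $\rho\Delta$.
\end{definition}

Conditions \eqref{eq:cover} are approximate KKT conditions for minimizing $\max\{f_1-r,f_2+r\}$. In particular:
\begin{itemize}
\item an $\eps$-stationary point covers every position within $\eta$ of its own;
\item if $\|\nabla f_2(x)\|\le\eps$, then $x$ covers every position to its right, and symmetrically for $f_1$. A hole is thus excused when the partial descent direction pointing into it vanishes. Some provision of this kind is necessary, because nonconvex fronts can have true gaps;
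\item if $F$ is convex and $x$ covers $z(x^*)$, then $F(x)\le F(x^*)+(2\eta+\eps\|x-x^*\|)\boldsymbol{1}$, by the gradient inequality for $f_\lambda$. In that case, covering the position of a Pareto point means approximately attaining its values.
\end{itemize}

An \textit{evaluation} at $x$ returns $F(x)$, $\nabla f_1(x)$ and $\nabla f_2(x)$. A \textit{deterministic algorithm} knows $n,L,\Delta,\eps,\eta,\rho$. It chooses each point to be evaluated as an arbitrary function of the previous answers, and it finally returns a subset of the evaluated points. Nondominance is only required among the returned points. We let $\mathcal{C}_\rho$ be the least number of evaluations with which such an algorithm returns a $\rho$-front for every $F\in\mathcal{F}(L,\Delta)$. Throughout,
$$T=\frac{L\Delta}{\eps^2},\qquad N=\frac{\Delta}{\eta},\qquad1\le N\le T,$$
so that $\eps^2/L\le\eta\le\Delta$.

\begin{remark}
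\label{rem:single}
By \cite[Theorem 1]{carmon}, every deterministic algorithm needs $\Omega(L\Delta/\eps^2)$ evaluations to reach $\|\nabla f\|\le\eps$ on some function $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Taking $f_1=f_2=f-\inf f$, we get $\mathcal{C}_\rho=\Omega(T)$ for all $\rho>0$.
\end{remark}

\subsection{Spanning the entire range}
\label{sec:baseline}

Our upper bounds use the classical linearization step for minimax problems (see, e.g., \cite{polak}). For $u\in\R^2$, let $\phi_u(x)=\max_j\,(f_j(x)-u_j)$ and
$$v_u(x)=\argmin_{v\in\R^n}\;\max_{j=1,2}\big\{f_j(x)-u_j+\nabla f_j(x)^Tv\big\}+\frac L2\|v\|^2.$$
The optimality conditions give $\lambda\in[0,1]$ with $v_u(x)=-\nabla f_\lambda(x)/L$, where an objective has positive weight only if it attains the maximum. By the descent lemma,
\begin{equation}
\label{eq:step}
\phi_u\big(x+v_u(x)\big)\le\lambda\big(f_1(x)-u_1\big)+(1-\lambda)\big(f_2(x)-u_2\big)-\frac L2\|v_u(x)\|^2.
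\end{equation}

The next bound only serves as a benchmark. Its proof is a routine potential argument, in the spirit of the hypervolume arguments of \cite{custodio21,lmp}.

\begin{proposition}
\label{prop:full}
For $1\le N\le T$, we have $\mathcal{C}_1\le1+3T(N+2)$.
\end{proposition}
\begin{proof}
Take a grid of at most $N+2$ positions in $[-\Delta/2,\Delta/2]$ that contains both endpoints and has spacing at most $\eta$. Maintain the list $X$ of the nondominated evaluated points, starting from $\{0\}$. For a grid position $r$, let $u=(r,-r)$ and let $x$ minimize $\phi_u$ over $X$. By \eqref{eq:step}, the step $v_u(x)$ decreases $\phi_u$ by at least
$$2\lambda(r-z(x))_++2(1-\lambda)(z(x)-r)_++\frac1{2L}\|\nabla f_\lambda(x)\|^2.$$
As long as this quantity exceeds $\eps^2/(2L)$ for some $r$, evaluate $x+v_u(x)$ and update $X$. The value $\min_X\phi_u$ never increases and lies in $[0,3\Delta/2]$, so each $r$ causes at most $3T$ evaluations. At termination the quantity is at most $\eps^2/(2L)\le\eta/2$ for every $r$. The corresponding point then covers $[r-\eta/2,r+\eta/2]$, and these points form a $1$-front.
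\end{proof}

\section{Alternating sweeps}
\label{sec:sweeps}

We now remove the factor $N$ for $\rho<1/2$. It suffices to consider $\rho\ge1/4$. Algorithm \ref{alg:refine} approximately minimizes $f_2$ under an upper bound on $f_1$. Algorithm \ref{alg:sweeps} relaxes this bound in small increments, as in the $\epsilon$-constraint method \cite{haimes}, and reverses direction when $f_2$ has dropped too much.

\begin{algorithm}[h]
\caption{\texttt{Refine}}\label{alg:refine}
Input: an evaluated point $x$ and a bound $\bar u\ge f_1(x)$. Let $\tau=\eps^2/(8L)$.\\
\While{true}{
$x^+=x+v_u(x)$, with $u=(\bar u,f_2(x))$\\
\lIf{$f_2(x)-f_2(x^+)\le\tau$}{\Return $x^+$}
$x=x^+$
}
\end{algorithm}

\begin{algorithm}[h]
\caption{\texttt{AlternatingSweeps}}\label{alg:sweeps}
Input: $\rho\in[1/4,1/2)$. Let $p=\lceil2\rho N\rceil$, $\delta=2\rho\Delta/p$, $a=\Delta$, $x_0=0$.\\
$a'=a-(1-2\rho)\Delta$\label{step:start}\\
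\For{$i=1,\ldots,p$}{
$x_i=\texttt{Refine}(x_{i-1},a+i\delta)$\\
\If{$f_2(x_i)\le a'$}{set $x_0=x_i$ and $a=a'$, exchange the names of $f_1$ and $f_2$, and go to step \ref{step:start}\label{step:swap}}
\If{$i=p$ or $\|\nabla f_2(x_i)\|\le\eps$}{\Return $\{x_i\}\cup\{x_j\mid1\le j<i,\ f_1(x_j)<f_1(x_i)\}$}
}
\end{algorithm}

During a sweep, the position advances either because $f_1$ grows, which produces covered positions, or because $f_2$ drops, which may produce holes. If the holes prevail, the height has decreased. This can only happen a bounded number of times.

\subsection{Complexity analysis}
\label{sec:sweeps_analysis}

\begin{lemma}
\label{lem:refine}
Algorithm \ref{alg:refine}, started at $x$, returns an $\eps$-stationary point $x'$ after at most $1+(f_2(x)-f_2(x'))/\tau$ evaluations. Moreover, $f_1(x')\le\bar u$; either $x'=x$ or $f_2(x')<f_2(x)$; and either $f_1(x')\ge\bar u-3\tau$ or $\|\nabla f_2(x')\|\le\eps$.
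\end{lemma}
\begin{proof}
Consider an iteration from a point $x$ with $f_1(x)\le\bar u$, and let $v=v_u(x)$. By \eqref{eq:step}, $f_1(x^+)\le\bar u$ and $f_2(x^+)\le f_2(x)-\frac L2\|v\|^2$. Every iteration but the last decreases $f_2$ by more than $\tau$, which gives the number of evaluations.

In the last iteration $\frac L2\|v\|^2\le\tau$, so $\|\nabla f_\lambda(x^+)\|\le2L\|v\|\le\eps$. If $\lambda=0$, this reads $\|\nabla f_2(x^+)\|\le\eps$. Otherwise the first objective attains the maximum in the definition of $v$. Each linearization error is at most $\frac L2\|v\|^2$, hence $f_1(x^+)-\bar u\ge f_2(x^+)-f_2(x)-L\|v\|^2\ge-3\tau$.
\end{proof}

\begin{proposition}
\label{prop:half}
Let $F\in\mathcal{F}(L,\Delta)$, $1\le N\le T$ and $\rho\in[1/4,1/2)$. Algorithm \ref{alg:sweeps} returns a $\rho$-front after at most $37\,T/(1-2\rho)$ evaluations.
\end{proposition}
\begin{proof}
Definition \ref{def:front} is invariant under the exchange of the objectives. Every sweep starts with $f_1(x_0)\le a$ and $f_2(x_0)\le a+\Delta$. Indeed, this holds initially, and before the exchange at step \ref{step:swap} we have $f_2(x_i)\le a'$ and $f_1(x_i)\le a+2\rho\Delta=a'+\Delta$.

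Since $F\ge0$, step \ref{step:swap} requires $a'\ge0$, so there are at most $2/(1-2\rho)$ sweeps. By Lemma \ref{lem:refine}, each of them uses at most $p+2\Delta/\tau\le18T$ evaluations. Adding the evaluation at $0$ gives the stated bound.

Now consider the last sweep, which stops at $x_i$. We have $3\tau<\eta/2\le\delta\le\eta$. By Lemma \ref{lem:refine}, for $1\le j<i$,
\begin{equation}
\label{eq:slot}
a+(j-1)\delta<f_1(x_j)\le a+j\delta.
\end{equation}
Thus the returned set is $\{x_1,\ldots,x_k,x_i\}$ for some $0\le k<i$, and $f_1(x_i)\le a+(k+1)\delta$. Along this list $f_1$ strictly increases. The points are therefore distinct, and $f_2$ strictly decreases by Lemma \ref{lem:refine}. Hence they are mutually nondominated.

Let $w_j=x_j$ for $j\le k$ and $w_j=x_i$ for $k<j\le p$, and define
$$\mathcal{J}_j=\Big[\tfrac12\big(a+(j-1)\delta-f_2(w_j)\big),\ \tfrac12\big(a+j\delta-f_2(w_j)\big)\Big],\qquad j=1,\ldots,p.$$
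The values $f_2(w_j)$ are nonincreasing and lie in $(a',a+\Delta]$. So these intervals have disjoint interiors and lie in $[-\Delta/2,\Delta/2]$. Their total length is $p\delta/2=\rho\Delta$.

For $j\le k$, \eqref{eq:slot} gives $z(w_j)\in\mathcal{J}_j$, so $w_j$ covers $\mathcal{J}_j$. If $\|\nabla f_2(x_i)\|\le\eps$, then $x_i$ covers $[z(x_i)-\eta,\infty)$, which contains $\mathcal{J}_{k+1},\ldots,\mathcal{J}_p$. Otherwise $i=p$ and \eqref{eq:slot} also holds for $j=p$, so $k=p-1$ and $x_p$ covers $\mathcal{J}_p$.
\end{proof}

\section{Spanning more than one half}
\label{sec:lower}

To prove the lower bound, we arrange a recursive system of segments in the $(z,y)$ plane. Some segments are \textit{solid} and will carry stationary points. From the others, descent continues to a lower segment. An adversary obstructs the first few places where the algorithm gets through a layer of segments. We show that this makes progress slow (Section \ref{sec:game}), and yet that no nondominated set can use the solid segments over much more than half of the range (Section \ref{sec:cut}). In Section \ref{sec:smooth} we realize the construction by a smooth problem.

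We work with $\Delta=1$. Fix $\mu,\kappa\in(0,1/100)$, and then an odd integer $K$ and an integer $J\ge2$ such that
\begin{equation}
\label{eq:JK}
K^{1-\kappa}\le J\le\kappa\mu^3K/200.
\end{equation}
Let $M$ be an integer, which will play the role of $N$. Define the integer $D$ by $K^D\le M^{1-\kappa}<K^{D+1}$, and set
$$q=\lceil\kappa D\rceil,\qquad\zeta=\frac\mu D,\qquad b=\frac{\mu\zeta}2,\qquad t=Kb.$$
Finally, let $W_D=1$ and, for $k=D,\ldots,1$,
$$c_k=W_k/K,\qquad W_{k-1}=(1-\zeta)c_k,\qquad d_k=bW_k=tc_k,\qquad e_k=bc_k.$$
All the statements of this section are for $M$ sufficiently large in terms of $\mu,\kappa,J,K$. Since $D=\Theta(\log M)$ and $e_1\ge b(1-\mu)K^{-D}$, we may in particular assume
\begin{equation}
\label{eq:large}
q\le2\kappa D,\qquad20K^2b\le\mu^2,\qquad2Jb\le t\le\mu,\qquad e_1\ge M^{\kappa/2-1}.
\end{equation}

\subsection{A hierarchy of cells}
\label{sec:cells}

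The only interval of level $D$ is $[-1/2,1/2]$. An interval of level $k\ge1$ is divided into $K$ \textit{columns} of length $c_k$, and each column contains a concentric closed interval of level $k-1$ and length $W_{k-1}$. Let $Z$ be the union of the $K^D$ intervals of level $0$. Its measure is $(1-\zeta)^D\ge1-\mu$.

\textit{Cells} are the nodes of a tree. A cell $Q$ of level $k$ has an interval $I_Q$ of level $k$ and an affine function $\ell_Q$, its \textit{top}, with slope $s_Q$. The root has level $D$ and top $0$.

To define the children of $Q$, let $\bar z_0<\dots<\bar z_K$ be the endpoints of its columns, and put $\beta_i=\min\{J,(i-1)_+,(K-1-i)_+\}$. For $j=0,\ldots,J$, \textit{path $j$} is the polygonal line through the points
$$\big(\bar z_i,\ \ell_Q(\bar z_i)-d_k\min\{j,\beta_i\}\big),\qquad i=0,\ldots,K;$$
see Figure \ref{fig:cell}. Each distinct edge of these paths gives one child, whose interval is the interval of level $k-1$ in that column. If the edge is parallel to $\ell_Q$, the top of the child is the line through the edge. Otherwise the edge is a \textit{ramp}, with slope $s_Q\pm t$, and the top is the line through the edge lowered by $e_k$.

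\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=0.8,yscale=0.6]
\foreach \i in {0,...,13}{\draw[gray,dotted] (\i,0.4)--(\i,-3.4);}
\draw (1,0)--(12,0);
\draw (2,-1)--(11,-1);
\draw (3,-2)--(10,-2);
\draw[line width=1.6pt] (0,0)--(1,0)--(4,-3)--(9,-3)--(12,0)--(13,0);
\foreach \j in {0,...,3}{\node at (6.5,0.3-\j) {\scriptsize rank \j};}
\end{tikzpicture}
\caption{Scheme of the children of a cell, for $K=13$ and $J=3$. Hull edges are thick and inner edges are thin.}
\label{fig:cell}
\end{figure}

We use the following terminology.
\begin{itemize}
\item The \textit{rank} of a child is the least $j$ such that its edge lies on path $j$. A child of rank $0$ has the same top as its parent.
\item Children on path $J$ are \textit{hull} cells. The others are \textit{inner} cells, and they are parallel to their parent. Column $i$ has one child of each rank $0,\ldots,\max\{\beta_{i-1},\beta_i\}$, and only the last of these is a hull cell.
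\item The first $J+1$ and the last $J+1$ columns are \textit{lateral}. The others are \textit{central} and contain no ramps.
\item The \textit{lineage} of a cell consists of the cell and its ancestors. A cell also counts among its own descendants.
\end{itemize}

A cell $Q$ is \textit{solid} if its lineage contains $q$ hull cells or if $|s_Q|\ge1-4\mu$. Solid cells and cells of level $0$ are not subdivided, and we call them \textit{terminals}. A terminal that is not solid is \textit{open}. All cells satisfy $|s_Q|\le1-3\mu$, and there are at most $K^{2D}\le M^2$ terminals. The recursive replacement of an edge by parallel paths with common ends recalls the construction of Laakso \cite{laakso}.

\begin{lemma}
\label{lem:geometry}
Let $Q$ be a nonterminal cell of level $k$.
\begin{itemize}
\item[(a)] For every descendant $Q'$ of $Q$ and $z\in I_{Q'}$, we have $0\le\ell_Q(z)-\ell_{Q'}(z)\le\min\{2Jd_k,\ t\dist(z,\partial I_Q)\}$.
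\item[(b)] Let $P$ and $P'$ be children of $Q$ in the same column, with $P'$ of larger rank. Then $\ell_{Q'}\ge\ell_{P'}+e_k$ on $I_{Q'}$, for every descendant $Q'$ of $P$.
\end{itemize}
In particular, the tops of two distinct terminals differ by at least $e_1$ at every common point of their intervals.
\end{lemma}
\begin{proof}
(a) We use induction on $k$. The descendants of a child lie at most $2Jd_k/K$ below its top, and $e_k+2Jd_k/K\le d_k/2$. In the first and last columns the only child has top $\ell_Q$, and the claim is inherited. In the other columns every path lies at most $\min\{Jd_k,\ t\dist(z,\partial I_Q)-d_k\}$ below $\ell_Q$, which gives the claim.

(b) The cell $P$ is inner, say of rank $j$. If $P'$ is not a ramp of rank $j+1$, its top is at least $d_k$ below $\ell_P$ in the column, while the descendants of $P$ are within $d_k/2$ of $\ell_P$. If $P'$ is such a ramp, its edge meets that of $P$ at an end of the column. Then $\ell_P(z)-\ell_{P'}(z)\ge t\dist(z,\partial I_P)+e_k$ on $I_P$, and we apply (a) to $P$ if it is not a terminal.

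The last assertion follows from (a) and (b), taking the lowest common ancestor as $Q$.
\end{proof}

We next define the \textit{right neighbor} of a terminal $\nu$. Let $P$ be the lowest cell in the lineage of $\nu$ that has a parent and is not in its last column. If there is no such cell, $\nu$ has no right neighbor. Let $j$ be the least index such that path $j$ contains the right endpoint of the edge of $P$, and let $P'$ be the child on path $j$ in the next column. Note that the rank of $P'$ is at most that of $P$. The right neighbor of $\nu$ is the terminal reached from $P'$ by repeatedly taking the child in the first column. Left neighbors are defined symmetrically.

The \textit{profile} $h_\nu:\R\to\R$ of a terminal equals $\ell_\nu$ on $I_\nu$, and it is extended continuously so as to grow at rate $1-2\mu$ with the distance from $I_\nu$. Profiles are $(1-2\mu)$-Lipschitz. By Lemma \ref{lem:geometry}(a), they are at least $-\mu$, and any two of them differ by at most $3/2$.

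\begin{lemma}
\label{lem:neighbor}
If $\nu$ is a terminal and $z\in Z\setminus I_\nu$, then $\nu$ has a neighbor $\nu'$ with $h_{\nu'}(z)\le h_\nu(z)-e_1$.
\end{lemma}
\begin{proof}
By symmetry, let $z$ lie to the right of $I_\nu$. Then the right neighbor $\nu'$ exists. Let $P,P'$ be as in its definition, with a parent of level $k$. We have $\ell_\nu=\ell_P$ and $\ell_{\nu'}=\ell_{P'}$, and $\ell_{P'}\le\ell_P+e_k$ at the common end of the two columns.

Let $z_-$ be the right end of $I_\nu$ and $z_+$ the left end of $I_{\nu'}$. Then $z_+-z_-\ge\zeta c_k$, and $Z$ does not meet $(z_-,z_+)$, so $z\ge z_+$. Moreover,
$$h_{\nu'}(z_+)\le\ell_\nu(z_-)+(1-3\mu)(z_+-z_-)+e_k\le h_\nu(z_+)-\mu\zeta c_k+e_k=h_\nu(z_+)-e_k.$$
To the right of $z_+$, the profile $h_\nu$ grows at least as fast as $h_{\nu'}$.
\end{proof}

\subsection{Descending through the cells is slow}
\label{sec:game}

Let $\nu_0$ be the terminal reached from the root through the children of rank $0$ in the middle column, so that $h_{\nu_0}(0)=0$. We consider a game in which a player repeatedly \textit{probes} a known open terminal $\nu$, not probed before, and receives a terminal $\nu^\downarrow$. The \textit{known} terminals form the smallest set that contains $\nu_0$ and all the answers and is closed under taking neighbors.

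To answer a probe, the adversary marks $\nu$ as \textit{crossed}, sets $P=\nu$ and applies the following rules, where $Q$ is the parent of $P$. All marks are permanent.
\begin{enumerate}
\item If $P$ is a hull cell, mark $Q$ as crossed and restart with $P=Q$.
\item If $P$ is inner of rank $J-1$, mark $Q$ as \textit{drained}. If, in addition, $Q$ is inner and fewer than $J$ of its siblings of the same rank are sealed, mark $Q$ as \textit{sealed}. If the drained cell $Q$ is not sealed after this, mark it as crossed and restart with $P=Q$.
\item If no restart has occurred, let $P'$ be the child of $Q$ of the next rank in the column of $P$. The answer $\nu^\downarrow$ is the terminal reached from $P'$ through the children of rank $0$ whose intervals contain $I_\nu$.
\end{enumerate}
The game ends if the root is crossed. By Lemma \ref{lem:geometry}(b),
\begin{equation}
\label{eq:down}
h_{\nu^\downarrow}\le h_\nu-e_1\quad\text{on }I_\nu.
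\end{equation}

Answers and neighbors enter a nonterminal cell from outside only through a child of rank $0$. Within a cell, moving to a neighbor does not increase the rank, and rule 3 increases it by one. Hence, at all times:
\begin{itemize}
\item[(G1)] if a child of $Q$ of rank $j$ has a known terminal among its descendants, then for each $i<j$ some inner child of $Q$ of rank $i$ is crossed;
\item[(G2)] if a child of $Q$ of rank $J$ has a known terminal among its descendants, then $Q$ is sealed.
\end{itemize}

\begin{lemma}
\label{lem:slow}
The root cannot be crossed with fewer than $J^{2(D-2q)}$ probes.
\end{lemma}
\begin{proof}
Let $Q$ be a crossed or drained cell of level $k$ with $m$ hull cells in its lineage. It has a probed descendant, so $m<q$. We show by induction on $k$ that at least $J^{2(k-2(q-m))}$ of its descendants have been probed. This is clear for $k\le2$, so let $k\ge3$.

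Suppose that a hull child of $Q$, or a hull child of an inner child of $Q$, is crossed. That cell has level at least $k-2$ and $m+1$ hull cells in its lineage, so the inductive hypothesis gives the claim.

Otherwise $Q$ is drained. By (G1), for each $j=0,\ldots,J-1$ it has a crossed inner child of rank $j$. This child has no crossed hull child, so it was drained and not sealed. By rule 2, at least $J$ inner children of $Q$ of rank $j$ are sealed, and therefore drained. In total $Q$ has at least $J^2$ drained inner children, each with at least $J^{2(k-1-2(q-m))}$ probed descendants.
\end{proof}

\subsection{Nondominated points on solid cells}
\label{sec:cut}

Fix any stage of the game, and put $\gamma=5/M$. Consider finitely many pairs $(z_i,y_i)$, with $z_1<z_2<\cdots$, and known solid terminals $\nu_i$ such that
\begin{equation}
\label{eq:chain}
z_i\in I_{\nu_i},\qquad|y_i-\ell_{\nu_i}(z_i)|\le\gamma,\qquad|y_{i+1}-y_i|\le z_{i+1}-z_i.
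\end{equation}
We call the interval $[z_i,z_{i+1}]$ a \textit{link}. Its \textit{cell} $Q_i$ is the lowest common ancestor of $\nu_i$ and $\nu_{i+1}$. The link is \textit{tight} if $\nu_i=\nu_{i+1}$, in which case $Q_i=\nu_i$. Otherwise it is a \textit{jump}, whose level is that of $Q_i$.

\begin{lemma}
\label{lem:cut}
There are at most $4/e_1$ jumps, and the tight links have total length at most $\frac12+4\mu$.
\end{lemma}
\begin{proof}
\textit{Jumps.} A jump of level $k$ has length at least $e_k/4$. If its ends lie in different columns of $Q_i$, its length is at least $\zeta c_k\ge e_k$. Otherwise they belong to children $P,P'$ as in Lemma \ref{lem:geometry}(b). Then $y-\ell_{P'}(z)$ changes by at least $e_k-2\gamma\ge e_k/2$ along the link, and by \eqref{eq:chain} it changes by at most twice the length of the link. The links have total length at most $1$, so the first claim follows.

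If the two children of $Q_i$ are central and have different ranks, then $y-\ell_{Q_i}(z)$ changes by at least $d_k/2-2\gamma\ge d_k/4$. Such a jump has length at least $d_k/8$.

\textit{Runs.} A \textit{run} of a cell $Q$ is a maximal block $R$ of consecutive indices $i$ such that $\nu_i$ descends from $Q$. Let $|R|$ and $y(R)$ be the increments of $z$ and $y$ from its first to its last index, and let $W(R)$ be the length of $I_Q$. Runs of different cells are counted separately.

A run ends either at the last index or at a jump of higher level. The runs that end at a given jump of level $k$ have distinct levels, so their values $W(R)$ sum to at most $2c_k=2e_k/b$. This is at most $8/b$ times the length of the jump. Summing over all the runs of all cells, we get
\begin{equation}
\label{eq:runs}
\sum_RW(R)\le2+\frac8b\le\frac{10}b.
\end{equation}

\textit{Terminals with $q$ hull cells in their lineage.} Let $E_1$ be the total length of the tight links on these terminals. Call a cell \textit{special} if it is sealed or lies in a lateral column of its parent. A hull cell in the lineage of a known terminal either is lateral or, by (G2), has a sealed parent. So each link counted in $E_1$ lies in runs of at least $q/2$ special cells.

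Fix a run $R$ of a nonterminal cell $Q$ of level $k$. The runs of lateral children inside $R$ have total length at most $2(J+1)c_k$. Split the central indices of $R$ into maximal blocks of constant rank. At most $J$ children of each rank are sealed, so in each block the runs of sealed children have total length at most $Jc_k$. Each block after the first is preceded by a jump with cell $Q$ and length at least $d_k/8$. We charge the block to this jump, at rate $8J/(Kb)$ per unit length. Summing over all $R$ and using \eqref{eq:runs},
$$\frac q2E_1\le\frac{3J+2}K\cdot\frac{10}b+\frac{8J}{Kb}\le\frac{48J}{Kb}.$$
Since $qb\ge\kappa\mu^2/2$, \eqref{eq:JK} gives $E_1\le\mu$.

\textit{Steep terminals.} Let $E_2$ be the total length of the remaining tight links. Their terminals have slope at least $1-4\mu$ in absolute value. We show that the change of height along these links must be undone along the others. Define
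$$A(s)=\max\{-1,\min\{1,s/\mu\}\},\qquad B(s)=\int_0^suA'(u)\,du\in[0,\mu/2],$$
$$\Sigma=\sum_i\Big(A(s_{Q_i})\,(y_{i+1}-y_i)-B(s_{Q_i})\,(z_{i+1}-z_i)\Big).$$
Link $i$ lies in a run of $P$ exactly when $P$ is in the lineage of $Q_i$, and the root has slope $0$. Write $\hat P$ for the parent of $P$. Telescoping along lineages gives
$$\Sigma=\sum_{P\ne\text{root}}\ \sum_{R\text{ run of }P}\ \int_{s_{\hat P}}^{s_P}A'(u)\,\big(y(R)-u|R|\big)\,du.$$
In each integral $|u-s_P|\le|s_P-s_{\hat P}|\le t$. By Lemma \ref{lem:geometry}(a) and \eqref{eq:chain},
$$\big|y(R)-u|R|\big|\le2JbW(R)+2\gamma+t|R|\le2tW(R),$$
where we used $2\gamma\le bW_0$, which follows from \eqref{eq:large}. By \eqref{eq:runs} and \eqref{eq:large},
$$|\Sigma|\le\frac{2t^2}\mu\cdot\frac{10}b=\frac{20K^2b}\mu\le\mu.$$

We now bound $\Sigma$ from below. A run $R$ of a steep terminal $\nu$ satisfies $A(s_\nu)y(R)\ge(1-4\mu)|R|-2\gamma$. There are at most $1+4/e_1$ runs of terminals, and $2\gamma(1+4/e_1)\le\mu/2$. For every link not counted in $E_2$, the term with $A$ is at least minus the length of the link, by \eqref{eq:chain}. The terms with $B$ sum to at most $\mu/2$. Therefore
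$$\mu\ge\Sigma\ge(1-4\mu)E_2-(1-E_2)-\mu.$$
Since $E_2\le1$, this gives $E_2\le\frac12+3\mu$, and so $E_1+E_2\le\frac12+4\mu$.
\end{proof}

\subsection{A smooth problem that realizes the game}
\label{sec:smooth}

Let $S\ge M^7$. We build a problem in the variables $x=(z,\xi)\in\R\times\R^{n-1}$ in which a probe costs $\Omega(S/M)$ evaluations. The delay is produced by chains of hidden coordinates, as in \cite{carmon}, and the coordinates are chosen by a resisting oracle \cite{ny}. Below, $C$ denotes absolute constants.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Let $\Phi:\R\to[0,1]$ be smooth and nondecreasing, with $\Phi'$ compactly supported and $\Phi'\ge1/8$ on $[-2,3]$. A \textit{coordinate} $\alpha$ has a scale $\sigma_\alpha>0$, a direction $u_\alpha$ and the value $a_\alpha=u_\alpha^T\xi/\sigma_\alpha$. The directions are orthonormal. For two coordinates, let
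$$\Lambda(\alpha,\alpha')=\sigma_{\alpha'}\,\psi(a_\alpha-1)\,\Phi(a_{\alpha'}).$$
This function is nondecreasing in both values and vanishes for $a_\alpha\le1$. If $a_\alpha\ge2$ and $a_{\alpha'}\in[-2,3]$, its derivative along $u_{\alpha'}$ is at least $1/8$.

Each terminal $\nu$ has a coordinate of scale $w=M^{-3}$, its \textit{key}, which we also denote by $\nu$. As an exception, $a_{\nu_0}$ is the constant $4$. Each open terminal also has a \textit{chain} of coordinates $(\nu,1),\ldots,(\nu,l)$. The first $l_0=\lfloor S/(100M)\rfloor$ of them have scale $1/S$. After that the scale doubles at each coordinate, until it lies in $[w/2,w)$. Set
$$H_\nu=\Lambda\big(\nu_0,(\nu,1)\big)+\sum_{i=2}^l\Lambda\big((\nu,i-1),(\nu,i)\big)+\Lambda\big((\nu,l),\nu^\downarrow\big),$$
where the last term is omitted if $\nu$ is never probed. Then $l\le CS/M$ and $0\le H_\nu\le l_0/S+3w\le1/(32M)$.

Let $\tilde h_\nu$ be a mollification of $h_\nu$ with $|\tilde h_\nu-h_\nu|\le1/M$, $|\tilde h_\nu'|\le1-2\mu$ and $|\tilde h_\nu''|\le CM$. Define
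$$G_\nu=\tilde h_\nu(z)+2-2\psi(a_\nu-2),\qquad g_0=-\frac1M\log\sum_\nu\exp(-MG_\nu),\qquad p_\nu=\exp\big(M(g_0-G_\nu)\big).$$
Thus $g_0$ is a soft minimum of the profiles, in which a terminal is penalized until its key is large. The weights $p_\nu$ sum to $1$. Let $\mathcal{N}(\nu)$ consist of $\nu$ and its neighbors, and put
\begin{gather}
g_1=g_0-\sum_{\nu\text{ open}}\psi(4p_\nu-2)\,H_\nu,\qquad
g=g_1-\sum_\nu\sum_{\nu'\in\mathcal{N}(\nu)}\Lambda(\nu,\nu')+\sum_\alpha\frac{\sigma_\alpha}2\min\{a_\alpha+1,0\}^2,\label{eq:g}\\
U(z)=\frac M2\Big(|z|-\frac12\Big)_+^2,\qquad f_1=\frac34+g+U(z)+z,\qquad f_2=\frac34+g+U(z)-z.\label{eq:F}
\end{gather}
The variable $z$ is the position of $x$. An open terminal is \textit{active} at $x$ if $p_\nu>1/2$. At most one terminal is active at each point, and the chain terms of the others vanish there together with their derivatives.

\begin{lemma}
\label{lem:smooth}
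The function $g_1$ is nonincreasing in every coordinate, and $|\partial_zg|\le1-2\mu$. Moreover, $F\in\mathcal{F}(C_0S,1)$ for an absolute constant $C_0\ge1$.
\end{lemma}
\begin{proof}
Regard $g_1$ as a function of the quantities $G_\nu$ and $H_\nu$. We have $|\partial p_\nu/\partial G_{\nu'}|\le Mp_{\nu'}$, so
$$\frac{\partial g_1}{\partial G_{\nu'}}\ge p_{\nu'}-\frac{8Mp_{\nu'}}{32M}\ge0.$$
These derivatives sum to $1$, because a common shift of all the $G_\nu$ does not change the weights. Hence $\partial_zg$ is a convex combination of the $\tilde h_\nu'$. Monotonicity follows because each $G_\nu$ is nonincreasing, and each $H_\nu$ is nondecreasing, in every coordinate.

Taking derivatives with respect to $x$, we have $\|\nabla G_\nu\|\le CM^3$ and $\|\nabla^2G_\nu\|\le CM^6$. It follows that $\|\nabla^2g_0\|\le CM^7$, $\|\nabla p_\nu\|\le CM^4$ and $\|\nabla^2p_\nu\|\le CM^8$. Consecutive scales in $H_\nu$ differ by a factor of at most $2$, and its Hessian is tridiagonal in the directions $u_\alpha$. So $\|\nabla H_\nu\|\le C\sqrt{S/M}$ and $\|\nabla^2H_\nu\|\le CS$. Since at most one terminal is active,
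$$\|\nabla^2g_1\|\le C\big(M^7+M^4\sqrt{S/M}+S\big)\le CS.$$
The gradients of the last two sums in \eqref{eq:g} and of $U$ have Lipschitz constants at most $CM^5$, $S$ and $M$, respectively.

Finally, $g\ge-\mu-(2\log M+4)/M\ge-1/8$ and $U(z)\pm z\ge-1/2-1/(2M)$, so $F\ge0$. At the origin $g\le\tilde h_{\nu_0}(0)\le1/M$, so $F(0)\le\boldsymbol{1}$.
\end{proof}

\begin{lemma}
\label{lem:oracle}
Consider a deterministic algorithm that makes fewer than $l_0J^{2(D-2q)}$ evaluations. There are a dimension, a play of the game and a choice of directions with the following property on problem \eqref{eq:F}. Every evaluated point $(z,\xi)$ that is $\mu$-stationary and has $z\in Z$ satisfies
$$z\in I_\nu,\qquad|g(z,\xi)-\ell_\nu(z)|\le5/M$$
for some solid terminal $\nu$ that is known at the end of the play.
\end{lemma}
\begin{proof}
\textit{The oracle.} Take $n-1$ larger than the number of coordinates plus $l_0J^{2(D-2q)}$. We fix the directions gradually. Each new direction is orthogonal to the previous ones and to all the vectors $\xi$ submitted so far, including the current one. So a coordinate has value $0$ at every evaluation up to and including the one at which it is fixed. The key of a terminal is fixed as soon as the terminal becomes known.

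When a point is submitted, the weights $p_\nu$ are already determined. An unknown terminal has $G_\nu\ge G_{\nu_0}$, so it is not active. If $\nu$ is active and its chain has unfixed coordinates, we fix the first of them. If $\nu$ is active, its whole chain was fixed earlier and it has not been probed, we probe it. Each probe is thus preceded by at least $l_0$ evaluations at which that terminal is active. By Lemma \ref{lem:slow}, the root is never crossed, and every probe has an answer.

The value and the gradient of $g$ at the submitted point do not depend on later choices. Indeed, inactive chains contribute nothing. Every other term $\Lambda(\alpha,\alpha')$ that involves an unfixed direction or an undecided answer has $a_\alpha=0$, so it vanishes near the point. For the terms $\Lambda(\nu,\nu')$, this holds because the known set is closed under taking neighbors. The remaining functions of a single unfixed coordinate are constant near $0$. Hence we can answer the evaluation. When the algorithm stops we fix all the remaining directions, and the resulting $F$ agrees with all the answers.

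\textit{Stationary points.} Let $(z,\xi)$ be as in the statement. Both objectives have the same gradient in $\xi$, so $\|\nabla_\xi g\|\le\mu$. Every contribution to the derivative of $g$ along a direction $u_\alpha$ is nonpositive, so no cancellation can occur. From the last sum in \eqref{eq:g} we deduce that all values $a_\alpha$ are at least $-2$, and that this sum is at most $w$. Since $\mu<1/8$, whenever $-\Lambda(\alpha,\alpha')$ appears in $g$ with coefficient $1$ we have
\begin{equation}
\label{eq:push}
a_\alpha\ge2\ \Longrightarrow\ a_{\alpha'}>3.
\end{equation}

Let $\mathcal{O}=\{\nu\mid a_\nu\ge2\}$. This set contains $\nu_0$ and consists of known terminals. By \eqref{eq:push}, it is closed under taking neighbors, and $G_\nu=\tilde h_\nu(z)$ for $\nu\in\mathcal{O}$. For $\nu\notin\mathcal{O}$ we have $G_\nu=\tilde h_\nu(z)+2$.

Let $\nu$ minimize $h_\nu(z)$ over $\mathcal{O}$. By Lemma \ref{lem:neighbor}, $z\in I_\nu$. Every other $\nu'\in\mathcal{O}$ has $h_{\nu'}(z)\ge h_\nu(z)+e_1$. This follows from Lemma \ref{lem:geometry} if $z\in I_{\nu'}$, and from Lemma \ref{lem:neighbor} otherwise. Since profiles differ by at most $3/2$, we get $G_{\nu'}\ge G_\nu+e_1-2/M$ for all terminals $\nu'\ne\nu$. By \eqref{eq:large},
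$$p_\nu\ge\big(1+M^2\exp(2-M^{\kappa/2})\big)^{-1}\ge3/4.$$

Suppose that $\nu$ is open. Then $H_\nu$ has coefficient $1$, and by \eqref{eq:push} all the coordinates of its chain exceed $3$. They were therefore fixed before this evaluation, so $\nu$ was probed at this evaluation at the latest. By \eqref{eq:push} again, $\nu^\downarrow\in\mathcal{O}$. In view of \eqref{eq:down}, this contradicts the choice of $\nu$. So $\nu$ is solid.

No terminal is active, and $g_1=g_0=\tilde h_\nu(z)+M^{-1}\log p_\nu$. The double sum in \eqref{eq:g} is at most $3M^2w=3/M$. Hence $|g-\ell_\nu(z)|\le(4+\log(4/3))/M+w\le5/M$.
\end{proof}

\subsection{The lower bound}
\label{sec:main}

We can now prove the main result.

\begin{proposition}
\label{prop:main}
For every $\rho\in(1/2,1]$ and $\kappa_0\in(0,1)$ there are $c>0$ and $N_0$ such that, whenever $N_0\le N\le T$, every deterministic algorithm that returns a $\rho$-front for all $F\in\mathcal{F}(L,\Delta)$ makes at least
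$$c\,T\min\{N,T^{1/7}\}^{1-\kappa_0}$$
evaluations on some problem of the class. In particular, $\mathcal{C}_\rho\ge c\,N^{1-\kappa_0}\,T$ if $T\ge N^7$.
\end{proposition}
\begin{proof}
Choose $\mu,\kappa\in(0,1/100)$ with $\frac12+6\mu<\rho$ and $12\kappa\le\kappa_0$. Set $S=\mu^2T/C_0$ and $M=\lfloor\min\{N,S^{1/7}\}\rfloor$. Then $S\ge M^7$, and $M$ is as large as needed if $N_0$ is large. The rescaling $F\mapsto\Delta F\big(\eps\,\cdot/(\mu\Delta)\big)$ reduces the statement to the case
$$\Delta=1,\qquad L=C_0S,\qquad\eps=\mu,\qquad\eta=1/N\le1/M.$$

Suppose that an algorithm always makes fewer than $l_0J^{2(D-2q)}$ evaluations. Let $F$ be the problem given by Lemma \ref{lem:oracle}, which belongs to the class by Lemma \ref{lem:smooth}. Let $X$ be any set of mutually nondominated, $\mu$-stationary evaluated points. We show that $X$ is not a $\rho$-front.

First, a point only covers positions close to its own. Let $(z,\xi)$ cover $r\in[-1/2,1/2]$ with multiplier $\lambda$, and let $r>z$. Then $U'(z)\le0$, and
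$$-\mu\le\partial_zf_\lambda=2\lambda-1+\partial_zg+U'(z)\le2\lambda-2\mu.$$
So $\lambda\ge\mu/2$, and \eqref{eq:cover} gives $r-z\le\bar\eta$, where $\bar\eta=2/(\mu M)$. The case $r<z$ is symmetric.

A position covered by a point with $z\notin Z$ lies outside $Z$, or within $\bar\eta$ of an endpoint of an interval of level $0$. Within $[-1/2,1/2]$, such positions have measure at most $\mu+2\bar\eta K^D$.

Now sort the distinct pairs $(z,g(z,\xi))$ of the points of $X$ with $z\in Z$. These points have height $\frac34+g$. By \eqref{eq:lip} and Lemma \ref{lem:oracle}, the pairs satisfy \eqref{eq:chain}. By Lemma \ref{lem:cut}, the positions that they cover have measure at most $\frac12+4\mu+2\bar\eta(1+4/e_1)$.

Since $K^D\le M^{1-\kappa}$ and $1/e_1\le M^{1-\kappa/2}$, the total covered measure is at most $\frac12+6\mu<\rho$. So $X$ is not a $\rho$-front.

A correct algorithm therefore needs at least $l_0J^{2(D-2q)}$ evaluations. By \eqref{eq:JK}, \eqref{eq:large} and the definition of $D$,
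$$l_0J^{2(D-2q)}\ge\frac S{200M}\,\big(K^D\big)^{2(1-\kappa)(1-4\kappa)}\ge\frac{S\,M^{1-12\kappa}}{200K^2}.$$
Substituting the values of $S$ and $M$ concludes the proof.
\end{proof}

Remark \ref{rem:single} and Propositions \ref{prop:full}, \ref{prop:half} and \ref{prop:main} together give \eqref{eq:summary}.

\begin{remark}
The holes in Proposition \ref{prop:main} are not gaps of the true Pareto front. In problem \eqref{eq:F}, the minimum of $g$ over $\xi$ is attained when all the coordinates are large, and it is a $(1-2\mu)$-Lipschitz function of $z$. The Pareto front therefore contains a continuous curve through all the positions in $[-1/2,1/2]$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have located the coverage at which spanning a nonconvex bi-objective front becomes expensive for deterministic first-order algorithms. Below one half, alternating sweeps have the same order of cost as the computation of one stationary point. Above one half, a polynomial overhead is unavoidable in the worst case. When $T\ge N^7$, this overhead is, up to a factor $N^{o(1)}$, that of leaving no holes at all.

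Several cases are not settled here. Our adversary adapts to the algorithm, so we do not know whether randomization can cross the threshold cheaply. The exponent $7$ comes from the smooth realization of the game and has not been optimized. The complexity at $\rho=1/2$ and the value of the threshold for three or more objectives also remain open.

\end{document}
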